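# Bounds for Kemeny Rankings from Linear Programs of Nearly Quadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Searching for a Kemeny ranking of $m$ candidates calls for good lower bounds on the optimal Kemeny distance. Conitzer, Davenport and Kalagnanam showed that the best of their cycle-based bounds is the value of a linear program with $\Theta(m^3)$ constraints. We give a program that is both asymptotically smaller and tighter in the worst case. For every fixed $\varepsilon>0$, a randomized construction yields a linear program with $O(m^2\log^2m)$ variables and constraints whose value, in every election, lies between $1-\varepsilon$ times the optimal distance and the optimal distance. The votes enter only through the objective. The hidden constant is doubly exponential in $1/\varepsilon$. Among relaxations whose constraints do not depend on the votes, this size is optimal up to the factor $\log^2m$. We also show that such a relaxation needs $\Omega(m^3)$ inequalities if it is never to fall below the earlier bound.

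## Introduction

In *rank aggregation*, several rankings (*votes*) of the same $m$ candidates must be combined into one. The *Kemeny rule* selects a ranking with the fewest pairwise disagreements with the votes. The number of disagreements is called the *Kemeny distance*. Minimizing it is NP-hard [4], even for three votes [14; 16], so exact methods rely on search and on lower bounds that prune the search.

Conitzer, Davenport and Kalagnanam [6] compared a series of such bounds. Their main theorem says that the strongest one, a fractional packing of the cycles of the majority graph, equals the value of a linear program with transitivity constraints for all triples of candidates. This program has two limitations. Its size is cubic, and its value can be a constant factor below the optimum. The rounding algorithms of Ailon, Charikar and Newman [2] bound this factor by $4/3$ for elections and by $5/2$ for tournaments.

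Kenyon-Mathieu and Schudy [13] gave a polynomial-time approximation scheme for the Kemeny distance, but their algorithm is combinatorial and does not supply a relaxation. For dense constraint satisfaction and assignment problems, the Sherali–Adams hierarchy gives arbitrarily accurate relaxations [8; 19]. However, the exponent of their size grows with the accuracy. Their guarantees are also additive, and an error of $\varepsilon m^2$ per vote says little when the votes largely agree.

In this paper, we address both limitations at once, using programs whose constraints do not depend on the votes. Our main result (Theorem 8) is a randomly constructed program of size $2^{2^{O(1/\varepsilon)}}m^2\log^2m$ whose value is always at least $1-\varepsilon$ times the optimal Kemeny distance. It applies equally to minimum feedback arc set in tournaments. We then show that $\binom m2$ inequalities are needed to obtain any finite bound (Theorem 10), and that $\lfloor m/3\rfloor^3$ are needed to match the bound of [6] in every election (Theorem 11).

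Several ingredients come from earlier work. Treating sparse rearrangements as moves of single candidates, and dense ones by sampling, is the strategy of [13]. Ailon, Begleiter and Ezra [1] group pairs by their distance in a reference ranking and measure error relative to the distance from that ranking. Sorting networks were brought into linear formulations by Goemans [9]; see also [12]. The main obstacle in our setting is that the constraints must be chosen without knowing which candidates will be close together in the optimal ranking, while we cannot afford even one constraint per triple.

## Definitions

### The Kemeny rule

An *instance* consists of $m\ge2$ candidates and numbers $w_{uv}\ge0$ with $w_{uv}+w_{vu}=1$ for all distinct $u,v$. In an *election*, $w_{uv}$ is the fraction of votes that prefer $u$ to $v$. In a *tournament*, $w_{uv}\in\{0,1\}$. We encode a ranking by setting $x_{uv}=1$ if $u$ is above $v$, and $x_{uv}=0$ otherwise. Its normalized Kemeny distance is
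$$\mathrm{cost}(x)=\sum_{u\ne v}w_{vu}x_{uv},$$
and OPT is the least cost of a ranking. Position 1 is the top position, and $[n]=\{1,\dots,n\}$.

### Relaxations

A *relaxation* is a system of linear equations and inequalities, in the $x_{uv}$ and any auxiliary variables, with three properties: it does not depend on $w$, it includes the equations $x_{uv}+x_{vu}=1$, and every ranking extends to a feasible solution. Its *value* on an instance is the infimum of $\mathrm{cost}(x)$ over feasible solutions. This is a lower bound on OPT. We keep the number that [6] gives to the following example.

**Linear Program 3**

minimize $\mathrm{cost}(x)$ subject to $x\ge0$ and

for all distinct $u,v$: $\;x_{uv}+x_{vu}=1$

for all distinct $a,b,c$: $\;x_{ab}+x_{bc}+x_{ca}\ge1$

The objective in [6] is obtained from ours by subtracting the constant $\sum_{\{u,v\}}\min(w_{uv},w_{vu})$ and rescaling. This does not affect which of two bounds is stronger. It does affect ratios, and all our ratios refer to the Kemeny distance itself.

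## A linear program of nearly quadratic size

The new program has an integer parameter $t$, which we assume exceeds a sufficiently large absolute constant. Let
$$R=2^t,\qquad k=R^{16}.$$
In the proofs, $O(\cdot)$ hides absolute constants only.

To avoid boundary effects, we add $Rm$ dummy candidates in fixed positions at the top of every ranking, and $Rm$ at the bottom. This gives a set $V$ of $n=(2R+1)m$ candidates. Dummies do not appear in the objective.

### Positions

The variable $y_{u,p}$ is intended to indicate that $u$ has position $p\in[n]$. For a set $P$ of integers, let $y_u(P)=\sum_{p\in P\cap[n]}y_{u,p}$.

We tie $y$ to $x$ using Batcher's sorting network [5], which sorts $n-1$ inputs into nonincreasing order with $O(n\log^2n)$ comparators. We take one copy for each $u$, with inputs $(x_{vu})_{v\ne u}$. A comparator with inputs $b_1,b_2$ gets output variables $b^+,b^-$ and the constraints
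$$b^++b^-=b_1+b_2,\qquad b^+\ge b_1,\qquad b^+\ge b_2.$$
The $i$th output of the network must equal $y_u(\{i+1,\dots,n\})$. We call these the *sorting constraints*.

### Scales and regions

A *scale* is a power of two $L$ with $1\le L\le Rm$. At scale $L$ we write
$$\ell=\lfloor L/R\rfloor,\qquad G=RL.$$
Each scale has two *grids*. A grid partitions the integers into intervals of length $8G$, and the two grids are offset by $4G$. The intervals that meet $[n]$ are called *regions*. Each region is cut into at most $8R^2$ *cells* of length $\max(\ell,1)$, numbered $1,2,\dots$ from the top. For a given grid, $P_c$ is the union, over all its regions, of the cells numbered at most $c$.

A variable for every pair of candidates and every region would already give cubic size. Instead, we compare regions through an error-correcting code. Let $J=\lceil8\ln n\rceil$. Give the regions $B$ of a grid codewords $\chi(B)\in\{0,1\}^J$ at pairwise Hamming distance at least $J/4$. These can be chosen greedily in polynomial time, because a ball of radius $J/4$ has at most $2^Je^{-J/8}\le2^J/n$ points. For each grid we introduce variables $d^j_{uv}$, and we abbreviate
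$$Y^j_u=\sum_{B:\chi_j(B)=1}y_u(B),\qquad s_{uv}=\frac4J\sum_{j=1}^Jd^j_{uv}.$$

### Samples and patterns

At scale $L$ we draw $N=(30R)^kR^5L^2\lceil\ln n\rceil$ independent *samples*. A sample is a list $(S_1,\dots,S_k)$ of subsets of $V$, where each candidate joins each $S_i$ independently with probability $1/(10G)$. We call the indices $i\in[k]$ *slots*.

A *pattern* is a linear order $\tau$ on the slots, together with cell numbers $c_1,\dots,c_k$ that are nondecreasing along $\tau$. We write $i\preceq j$ if $i=j$ or $\tau$ puts $i$ before $j$.

For each sample and each grid of its scale, we introduce two kinds of variables:

- for each region $B$, the entries of a probability distribution $\lambda_B$ on patterns;
- variables $a_{i,j,u}$ for $i,j\in[k]$ and $u\in S_i$, which are shared by all regions.

For $u\in S_i$, let $o_{i,u}(B)=\sum_{v\in S_i\setminus\{u\}}y_v(B)$.

**Linear Program 4**

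minimize $\mathrm{cost}(x)$ subject to

(1) $x\ge0$ and $x_{uv}+x_{vu}=1$, with $x_{uv}$ fixed to its known value if $u$ or $v$ is a dummy;

(2) every $y_u$ and every $\lambda_B$ is a probability distribution, and the sorting constraints hold;

for every grid, all distinct $u,v$, all $j\in[J]$ and all cell numbers $c$:

(3) $d^j_{uv}\le Y^j_u+Y^j_v$ and $d^j_{uv}\le2-Y^j_u-Y^j_v$;

(4) $x_{uv}\ge y_u(P_c)-y_v(P_c)-s_{uv}$;

for every sample, every grid of its scale, all slots $i,j$ and all $u\in S_i$:

(5) $\lambda_B(c_i=c)\ge y_u(\text{cell }c\text{ of }B)-o_{i,u}(B)$ for all $B$ and $c$;

(6) $a_{i,j,u}\ge y_u(B)-o_{i,u}(B)+\lambda_B(i\preceq j)-1$ for all $B$;

(7) $x_{uv}\ge a_{i,j,u}+a_{j,j,v}-1-s_{uv}$ for all $v\in S_j\setminus\{u\}$, if $i\ne j$.

The randomness plays no part in the validity of the bound:

**Theorem 1** *For every choice of samples, Linear Program 4 is a relaxation. Its expected number of variables and constraints is at most $2^{2^{O(t)}}m^2\log^2m$.*

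**Proof:** Given a ranking, set $x$ and $y$ as intended and let the comparators sort. Set $d^j_{uv}=|Y_u^j-Y_v^j|$. Then $s_{uv}=0$ if $u$ and $v$ share a region, and $s_{uv}\ge1$ otherwise. Hence (3) and (4) hold.

The *leader* of slot $i$ in $B$ is the highest member of $S_i$ placed in $B$, if there is one. Order the slots by the positions of their leaders, breaking ties arbitrarily, and let $c_i$ be the cell of the leader. Slots without a leader go last and get the last cell. Let $\lambda_B$ be concentrated on this pattern.

Set $a_{i,j,u}=1$ if $u$ leads slot $i$ in its own region and $i\preceq j$ in the pattern of that region. Otherwise set it to 0. The right side of (5) or (6) can be positive only if $u$ is the sole member of $S_i$ in $B$, and then the constraint holds by construction. The right side of (7) is positive only if $u$ and $v$ lead slots $i$ and $j$ in the same region and $i$ comes first. Then $x_{uv}=1$.

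There are $O(\log n)$ grids, so the part of the program not involving samples has size $O(R^2n^2\log^2n)$. At scale $L$, a grid has $O(n/L)$ regions. Also, $\mathbb E|S_i|\le n/L$, and $\mathbb E[|S_i||S_j|]\le(n/L)^2$ for $i\ne j$. There are at most $k!(8R^2)^k$ patterns. Thus one sample contributes at most $2^{2^{O(t)}}(n/L)^2$ in expectation. Multiplying by $N$ and summing over the scales gives the claim. ■

### Reinterpretation of the objective

For the analysis, fix an instance, a feasible solution, and an optimal ranking $r$, extended by the dummies. Let $r(u)$ be the position of $u$. For a pair $e=\{u,v\}$ with $r(u)<r(v)$, define
$$z_e=x_{vu},\qquad \delta_e=\delta(u,v)=\delta(v,u)=w_{uv}-w_{vu}.$$
Set $\delta(u,v)=0$ if $u=v$ or if either candidate is a dummy. By (1), $z_e=0$ for pairs containing a dummy. A pair of real candidates costs $w_{vu}$ under $r$, and $z_ew_{uv}+(1-z_e)w_{vu}$ under $x$. Taking the difference and the sum gives
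$$\mathrm{cost}(x)-\mathrm{OPT}=\sum_ez_e\delta_e,\qquad Z:=\sum_ez_e\le\mathrm{cost}(x)+\mathrm{OPT}.\tag{8}$$
Our goal is therefore to prove that $\sum_ez_e\delta_e\ge-O(Z/t)$.

Let $D_u=|p-r(u)|$, where $p$ is drawn from $y_u$. We will charge our errors to these displacements, using a fractional form of an inequality of Diaconis and Graham [7].

**Theorem 2** $\sum_{u\in V}\mathbb ED_u\le2Z$.

**Proof:** Fix $u$, and let $\eta_i=\Pr[p>i]$ be the outputs of its network. We claim that any $j$ inputs sum to at most $\eta_1+\dots+\eta_j$. To see this, send the indicator vector of those inputs through the network, sorting exactly. Its inner product with the wire variables does not decrease at any comparator, and it ends with its ones in the first $j$ places.

Apply the claim to the $r(u)-1$ candidates above $u$ in $r$. Since the sum of all wires is preserved, we get
$$\sum_{v:r(v)<r(u)}(1-x_{vu})\ge\sum_{i<r(u)}(1-\eta_i),\qquad\sum_{v:r(v)>r(u)}x_{vu}\ge\sum_{i\ge r(u)}\eta_i.$$
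The left sides add up to $\sum_{e\ni u}z_e$, and the right sides to $\mathbb ED_u$. Now sum over $u$. ■

## Properties of the samples

In this section, we show that one collection of samples serves all instances. Nothing here depends on the instance fixed above.

Let $W$ be a linearly ordered set of size $L$. A symmetric function $\delta:W^2\to[-1,1]$ with zero diagonal is *admissible* if, for every reordering of $W$, the sum of $\delta$ over the inverted pairs is nonnegative.

Given a tuple $T=(u_1,\dots,u_k)\in W^k$ and an order $\tau$ on the slots, the pair $\{i,j\}$ is *inverted* if $u_i<u_j$ and $\tau$ puts $j$ first, or vice versa. Let $\mathrm{loss}(\tau)$ be the sum of $\delta(u_i,u_j)$ over the inverted pairs. For $g:W\to[-1,1]$, define
$$\Gamma_\delta(T)=\frac1{k^2}\max_\tau\big(-\mathrm{loss}(\tau)\big),\qquad
\mathrm{disc}_g(T)=\max_I\Big|\frac1k\sum_{j:u_j\in I}g(u_j)-\frac1L\sum_{v\in I}g(v)\Big|,$$
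where $I$ ranges over the intervals of $W$. Note that $0\le\Gamma_\delta\le1$ and $0\le\mathrm{disc}_g\le2$. Both are small on a random tuple. For the second, this is a standard estimate.

**Theorem 3** *If $T$ is uniform on $W^k$, then $\mathbb E[\mathrm{disc}_g(T)\mid u_i=u]\le10/\sqrt k$ for all $g,i,u$.*

**Proof:** First restrict $I$ to prefixes and omit the conditioning. By symmetrization, the expectation is at most $\frac2k\mathbb E\max_I|\sum_{j:u_j\in I}\sigma_jg(u_j)|$, where the $\sigma_j$ are independent uniform signs. Given $T$, these sums are values of a martingale with $k$ increments of size at most 1. Doob's $L^2$ inequality bounds their expected maximum by $2\sqrt k$. An interval is a difference of two prefixes, so $\mathbb E\,\mathrm{disc}_g\le8/\sqrt k$. Replacing $u_i$ by $u$ changes $\mathrm{disc}_g$ by at most $2/k$. ■

The next statement is a version of the sampling theorems for dense problems [10; 3]. We prove the form we need by the conditioning technique of [17].

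**Theorem 4** *If $\delta$ is admissible and $T$ is uniform on $W^k$, then $\mathbb E\,\Gamma_\delta(T)\le4/R^3$.*

**Proof:** Let $q=R^3$. For $X=(u,b)$ and $X'=(v,b')$ in $W\times[q]$, let $K(X,X')=-\delta(u,v)$ if $u<v$ and $b>b'$, or if $u>v$ and $b<b'$. Otherwise let $K(X,X')=0$.

Suppose that $X,X'$ are independent, with a common law whose marginal on $W$ is uniform. Then
$$\mathbb EK(X,X')\le0.\tag{9}$$
Indeed, color each element of $W$ independently from its conditional law, and sort $W$ stably by color. The expected sum of $\delta$ over the inverted pairs is $-\frac{L^2}2\mathbb EK(X,X')$, and it is nonnegative by admissibility.

Given $T$, choose colors $b_1,\dots,b_k\in[q]$ uniformly among those that maximize $H=\sum_{i<j}K(X_i,X_j)$, where $X_i=(u_i,b_i)$. The sequence $(X_i)$ is exchangeable. Cutting any order $\tau$ into $q$ equal blocks shows that $\Gamma_\delta(T)\le H/k^2+1/q$.

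Let $\mathcal I$ denote mutual information. The variables $u_{j+1},\dots,u_k$ are independent of $u_1,\dots,u_j$, so their joint mutual information with $X_{\le j}$ is at most $j\ln q$. They are also independent of each other. By superadditivity and exchangeability, for $j\le\sqrt k$,
$$\mathcal I(u_k;X_{\le j})\le\frac{j\ln q}{k-j}\le\frac{2\ln q}{\sqrt k}.$$
In particular, $\mathcal I(X_k;X_{\le\sqrt k})\le2\ln q$. By the chain rule, some $0\le j<\sqrt k$ satisfies
$$\mathcal I(X_{j+1};X_k\mid X_{\le j})\le\frac{2\ln q}{\sqrt k}.$$

Given $X_{\le j}$, the variables $X_{j+1}$ and $X_k$ have a common law $\nu$. Let $\nu'$ have the same conditional laws of the colors (chosen arbitrarily where undefined), but the uniform marginal on $W$. Put $\kappa=\sqrt{\ln q}\,k^{-1/4}\le R^{-3}$. By Pinsker's inequality and the last two displays, the expected total variation distance from the conditional law of $(X_{j+1},X_k)$ to $\nu\times\nu$ is at most $\kappa$, and so is that from $\nu$ to $\nu'$. The expected distance from the conditional law to $\nu'\times\nu'$ is therefore at most $3\kappa$.

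By (9), $\mathbb EK(X_{j+1},X_k)\le6\kappa$. Exchangeability gives $\mathbb EH\le3\kappa k^2$, and hence $\mathbb E\,\Gamma_\delta\le3\kappa+1/q\le4/R^3$. ■

We now extract tuples from the samples. A *frame* at scale $L$ consists of sets $W\subseteq U\subseteq V$, with $|W|=L$ and $|U|\le10G$, and a linear order on $W$. A sample is *usable* for the frame if every $S_i\cap U$ is a single element $u_i$ that lies in $W$. Its tuple is then $(u_1,\dots,u_k)$.

Let $\mathcal T$ be the collection of usable samples, and let $\mathcal T_{i,u}$ consist of those with $u_i=u$. Each slot meets the condition with probability $\frac L{10G}(1-\frac1{10G})^{|U|-1}\ge\frac1{30R}$. Therefore
$$N_0:=\mathbb E|\mathcal T|\ge R^5L^2\ln n.$$

**Theorem 5** *With probability at least $7/8$, the following hold for every scale, every frame, every slot $i$ and every $u\in W$.*

*(a) $\big||\mathcal T_{i,u}|-N_0/L\big|\le N_0/(RL)$.*

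*(b) $\sum_{\mathcal T_{i,u}}\mathrm{disc}_g\le8N_0/(RL)$ for every $g:W\to[-1,1]$.*

*(c) $\sum_{\mathcal T}\Gamma_\delta\le10N_0/R^3$ for every admissible $\delta$.*

*(d) For every $v\notin U$, at most $N_0/G$ usable samples have $v\in S_i$.*

**Proof:** Fix a frame. Given that a sample is usable, its tuple is uniform on $W^k$, and the law of its members outside $U$ is unchanged. For a sum $X$ of independent $[0,1]$-valued variables, we use the Chernoff bounds
$$\Pr[|X-\mathbb EX|>\mathbb EX/R]\le2e^{-\mathbb EX/(3R^2)},\qquad\Pr[X\ge2\mu]\le e^{-\mu/3}\ \text{ for }\mu\ge\mathbb EX.$$
Each instance of (a) fails with probability at most $2n^{-R^3L/3}$. Taking $\mu=N_0/(2G)$, each instance of (d) fails with probability at most $n^{-R^4L/6}$.

For (b), first consider the $(2R+1)^L$ functions whose values are multiples of $1/R$. By Theorem 3, we may apply the second bound to $\frac12\sum_{\mathcal T_{i,u}}\mathrm{disc}_g$ with $\mu=N_0/(RL)$. Each failure probability is at most $n^{-R^4L/3}$. Rounding an arbitrary $g$ changes $\mathrm{disc}_g$ by at most $2/R$, so (a) then gives (b).

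For (c), divide the set of all symmetric functions with zero diagonal into at most $(2R^3)^{L^2}$ boxes of side $R^{-3}$. Select an admissible function from each box that contains one. By Theorem 4 we may take $\mu=4N_0/R^3$, so each failure probability is at most $n^{-4R^2L^2/3}$. Within a box, $\Gamma_\delta$ varies by at most $R^{-3}$. Since (a) implies $|\mathcal T|\le2N_0$, we obtain (c).

As $R\le n$, $k\le n^{16}$ and $R$ is large, the total failure probability for the frame is at most $n^{-R^2L}$. There are at most $(n+1)^{10G}n^L\le n^{21RL}$ frames at scale $L$, and at most $n$ scales. A union bound completes the proof. ■

## Lower bounds based on windows

From now on, we assume that the samples satisfy (a)–(d). We return to the instance, the solution and the ranking $r$ fixed earlier.

A *window* at scale $L$ is a set $W$ of $L$ candidates that are consecutive in $r$, with the order given by $r$. Since $r$ is optimal, the restriction of $\delta$ to $W$ is admissible. Call a pair $\{u,v\}$ *long* if $|r(u)-r(v)|>4\ell$. A pair of slots is long if its candidates form a long pair. Let $\mathrm{loss}^*(\tau)$ be the part of $\mathrm{loss}(\tau)$ that comes from long pairs.

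We first bound what a single order can gain. The bound must be proportional to the number of slots that move, because an additive error would be too large when $Z$ is small.

**Theorem 6** *Let $T\in W^k$, and let $A\subseteq W$ have size at most $L/R$. Let $\tau$ be an order on the slots, and let $F\subseteq[k]$ meet every inverted long pair. Put $F_0=\{i\in F:u_i\notin A\}$ and*
$$\xi_i=\mathrm{disc}_{\delta(u_i,\cdot)}(T)+2\,\mathrm{disc}_{1}(T)+2\,\mathrm{disc}_{1_A}(T).$$
*Then*
$$-\mathrm{loss}^*(\tau)\le k\sum_{i\in F}\Big(\frac{22}R+\xi_i\Big)+kR\,\Gamma_\delta(T)\,|F_0|.$$

**Proof:** Call the slots outside $F$ *quiet*. Obtain $\tau'$ from $\tau$ by stably sorting the quiet slots according to $r$, within the places they occupy. Let $\Delta=9/R+\mathrm{disc}_1(T)$. Any $9\ell$ consecutive candidates of $W$ account for at most $k\Delta$ slots. We claim that
$$|\mathrm{loss}^*(\tau)-\mathrm{loss}(\tau')|\le2k\Delta|F|.\tag{10}$$

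Pairs of quiet slots contribute to neither loss. Fix $i\in F$. A pair $\{i,j\}$ can contribute differently to the two losses for two reasons, and the difference is at most 1.

The first reason is that $0<|r(u_i)-r(u_j)|\le4\ell$. This is impossible if $\ell=0$, and otherwise holds for at most $k\Delta$ slots $j$.

The second reason is that $\tau$ and $\tau'$ order the pair differently. Let $Q$ and $Q'$ be the sets of quiet slots before $i$ in $\tau$ and in $\tau'$. They have the same size, and the slots in question form their symmetric difference. If $j\in Q\setminus Q'$ and $j'\in Q'\setminus Q$, then sorting reversed the order of $j$ and $j'$. So they are inverted in $\tau$, and $0<r(u_j)-r(u_{j'})\le4\ell$. Hence the symmetric difference is empty if $\ell=0$, and otherwise its candidates lie within $4\ell+1$ consecutive positions. This proves (10).

If $|F_0|>k/R$, then $-\mathrm{loss}(\tau')\le k^2\Gamma_\delta(T)\le kR\,\Gamma_\delta(T)|F_0|$, and the theorem follows from (10).

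Otherwise, $|F|\le k(2/R+\mathrm{disc}_{1_A}(T))$. Fix $i\in F$, and let $I$ be an interval of $W$ immediately above or immediately below $u_i$. Moving $u_i$ past $I$ is a reordering of $W$, so $\sum_{v\in I}\delta(u_i,v)\ge0$. It follows that
$$\sum_{j\text{ quiet}:\,u_j\in I}\delta(u_i,u_j)\ge-k\,\mathrm{disc}_{\delta(u_i,\cdot)}(T)-|F|.$$
The quiet slots inverted with $i$ in $\tau'$ are exactly those in one such interval, except that only some copies of its farthest candidate may be included. Their contribution is thus a convex combination of two sums of the displayed form. Pairs inside $F$ contribute at least $-|F|^2$ in total. Therefore
$$-\mathrm{loss}(\tau')\le\sum_{i\in F}\big(k\,\mathrm{disc}_{\delta(u_i,\cdot)}(T)+2|F|\big).$$
Substituting the bound on $|F|$ and using (10) gives the result. ■

Next, we transfer this bound to the variables $z_e$. At scale $L$, let
$$\alpha_u=\Pr[D_u>\ell],\qquad\beta_u=\Pr[D_u>G]\le\alpha_u.$$
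For each window $W$, choose a region $B$ that contains every integer within distance $G$ of $r(W)$. One of the two grids has such a region, because $L+2G\le4G$. Let $U$ be the set of candidates $v$ for which $r(v)$ is within distance $G$ of $B$. Then $W\subseteq U$ is a frame. Let $\theta(B)=\sum_{v\notin U}y_v(B)$ be the mass that enters $B$ from outside $U$.

**Theorem 7** *For every window $W$ at scale $L$, with $B$ chosen as above,*
$$\sum_{\text{long }e\subseteq W}z_e\delta_e\ge-O\Big(\frac LR\sum_{u\in W}\alpha_u+L\sum_{u\in W}\beta_u+L\,\theta(B)\Big).$$

**Proof:** We work in the grid of $B$.

*Step 1: single pairs.* For $u\in W$ we have $y_u(B)\ge1-\beta_u$. Use the first inequality of (3) when $\chi_j(B)=0$, and the second when $\chi_j(B)=1$. This gives $d^j_{uv}\le\beta_u+\beta_v$, and so
$$s_{uv}\le4(\beta_u+\beta_v)\quad\text{for distinct }u,v\in W.\tag{11}$$

The *home cells* of $u$ are the cells of $B$ that meet $[r(u)-\ell,r(u)+\ell]$. There are at most three, they lie within distance $2\ell$ of $r(u)$, and their total $y_u$-mass is at least $1-\alpha_u$. If $\{u,v\}$ is long and $r(u)<r(v)$, then all home cells of $u$ strictly precede those of $v$. Taking $c$ in (4) to be the last home cell of $u$, and using (11), we obtain
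$$z_{\{u,v\}}\le5(\alpha_u+\alpha_v)\quad\text{for long }\{u,v\}\subseteq W.\tag{12}$$

*Step 2: one usable sample.* Let $T=(u_1,\dots,u_k)$ be its tuple, and write $o_i=o_{i,u_i}(B)$. Draw a pattern from $\lambda_B$, and let $F$ be the set of slots $i$ for which $c_i$ is not a home cell of $u_i$. Cell numbers are nondecreasing along $\tau$, so $F$ meets every inverted long pair. Summing (5) over the home cells gives
$$\Pr[i\in F]\le\alpha_{u_i}+3o_i.\tag{13}$$
If $u_i\ne u_j$, then (6), (7) and (11) give
$$x_{u_iu_j}\ge\lambda_B(i\preceq j)-5\beta_{u_i}-5\beta_{u_j}-o_i-o_j.$$
The same holds with $i$ and $j$ exchanged. Hence
$$\big|z_{\{u_i,u_j\}}-\Pr[\{i,j\}\text{ is inverted}]\big|\le5\beta_{u_i}+5\beta_{u_j}+o_i+o_j.\tag{14}$$

Let $\bar\alpha$ and $\bar\beta$ be the averages of $\alpha_u$ and $\beta_u$ over $W$. The set $A=\{u\in W:\alpha_u>R\bar\alpha\}$ has size at most $L/R$. Take expectations in Theorem 6. Using (13), (14), $\xi_i=O(1)$ and $\Gamma_\delta\le1$, we get
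$$-\frac1{k^2}\sum_{\text{long }\{i,j\}}z_{\{u_i,u_j\}}\delta(u_i,u_j)\le\frac1k\sum_{i=1}^k\Big[\alpha_{u_i}\Big(\frac{22}R+\xi_i\Big)+5\beta_{u_i}+O(R)\,o_i\Big]+R^2\bar\alpha\,\Gamma_\delta(T).\tag{15}$$

*Step 3: all usable samples.* Sum (15) over $\mathcal T$ and divide by $N_0$. We bound the terms on the right using Theorem 5.

- By (a) and (b), the terms with $\alpha_{u_i}$ contribute $O(\bar\alpha/R)$.
- By (a), the terms with $\beta_{u_i}$ contribute $O(\bar\beta)$.
- The set $S_i\setminus\{u_i\}$ is disjoint from $U$, so (d) gives $\sum_{\mathcal T}o_i\le N_0\theta(B)/G$. The terms with $o_i$ therefore contribute $O(\theta(B)/L)$.
- By (c), the last term contributes $O(\bar\alpha/R)$.

For distinct $u,v\in W$, let $\mu_{uv}=\mu_{vu}$ be $L^2/(N_0k^2)$ times the number of triples (usable sample, $i$, $j$) with $u_i=u$ and $u_j=v$. After multiplying by $L^2$, we have
$$-\sum_{\text{long }e\subseteq W}\mu_ez_e\delta_e\le O\big(L^2\bar\alpha/R+L^2\bar\beta+L\,\theta(B)\big).\tag{16}$$

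*Step 4: removing the weights.* Fix $u$. Let $g(v)$ be the sign of $\mu_{uv}-1$ for $v\ne u$, and let $g(u)=0$. By (a) and (b),
$$\sum_{v\ne u}g(v)\mu_{uv}=\frac{L^2}{N_0k}\sum_{i=1}^k\sum_{\mathcal T_{i,u}}\frac1k\sum_{j=1}^kg(u_j)\le\sum_vg(v)+\frac{9L}R.$$
Thus $\sum_{v\ne u}|\mu_{uv}-1|\le9L/R$. Together with (12), this yields
$$\sum_{\text{long }e\subseteq W}|\mu_e-1|\,z_e\le\frac{45L}R\sum_{u\in W}\alpha_u.$$
So (16) remains true when every $\mu_e$ is replaced by 1. ■

It remains to add up these inequalities. Each pair is counted at about $t$ scales, whereas the errors form geometric series. This gives our main result.

**Theorem 8** *For every $\varepsilon\in(0,1)$ and $m\ge2$, there is a relaxation with at most $2^{2^{O(1/\varepsilon)}}m^2\log^2m$ variables and constraints whose value is at least $(1-\varepsilon)\mathrm{OPT}$ on every instance with $m$ candidates.*

*Specifically, for a suitable $t=O(1/\varepsilon)$, Linear Program 4 has both properties with probability at least $3/4$. It can be written down in time $2^{2^{O(1/\varepsilon)}}m^{O(1)}$.*

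**Proof:** By Theorem 1 and Markov's inequality, the size bound holds with probability at least $7/8$. By Theorem 5, so do (a)–(d). Assume that both hold. The time bound is clear from the construction.

Multiply the inequality of Theorem 7 by $1/L$, and sum over the windows at scale $L$. Each candidate lies in at most $L$ windows, and each region is chosen by at most $8G$ windows. A candidate outside $U$ must move more than $G$ positions to reach $B$, and the regions of a grid are disjoint. Hence $\sum_B\theta(B)\le2\sum_u\beta_u$, where the sum covers both grids. The total error at scale $L$ is therefore
$$O\Big(\sum_{u\in V}\Big[\frac LR\Pr[D_u>L/R]+G\Pr[D_u>G]\Big]\Big).$$
Here we used that an integer exceeding $\lfloor L/R\rfloor$ also exceeds $L/R$. As $L$ ranges over the scales, the values of $L/R$ below a given $D$ sum to at most $2D$, and so do the values of $G$ below $D$. By Theorem 2, the error summed over all scales is $O(Z)$.

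Now consider two real candidates at distance $d$ in $r$. Because of the dummies, they lie together in exactly $\max(L-d,0)$ windows at scale $L$. Their term $z_e\delta_e$ thus has total coefficient
$$\omega(d)=\sum_{L:\ 4\lfloor L/R\rfloor<d<L}\Big(1-\frac dL\Big).$$
Every scale in this sum lies in $(d,Rd]$, which contains $t$ powers of two. All $t-3$ powers of two in $(d,Rd/8]$ occur in the sum. Since $\sum_{L>d}d/L\le2$, we have $t-5\le\omega(d)\le t$.

Pairs containing a dummy have $z_e=0$. Consequently,
$$t\sum_ez_e\delta_e\ge-O(Z)-5Z\ge-CZ$$
for an absolute constant $C$. Take $t\ge2C/\varepsilon$, and let $x$ be an optimal solution of the program, so that $\mathrm{cost}(x)\le\mathrm{OPT}$. By (8),
$$\mathrm{cost}(x)-\mathrm{OPT}\ge-\frac\varepsilon2\big(\mathrm{cost}(x)+\mathrm{OPT}\big)\ge-\varepsilon\,\mathrm{OPT}.\qquad■$$

Taking $\varepsilon=C'/\log\log m$ for a large constant $C'$ gives a relaxation of size $m^{2+o(1)}$ whose value is always at least $(1-O(1/\log\log m))\mathrm{OPT}$. Linear Program 3 does not converge to the optimum in this way. The following example is based on the fence graph of Grötschel, Jünger and Reinelt [11].

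**Theorem 9** *For every $m\ge6$, there is an election on which Linear Program 3 has value at most $\frac{33}{34}\mathrm{OPT}$, with $\mathrm{OPT}>0$.*

**Proof:** For each permutation $(i,j,h)$ of $(1,2,3)$, cast the vote $b_h\succ a_i\succ b_i\succ a_j\succ b_j\succ a_h$. Any further candidates follow in a fixed order. Then $w_{a_ib_i}=2/3$, and $w_{b_ia_j}=5/6$ for $i\ne j$. The other six pairs among these candidates are tied. Agreeing with every majority would cost 5.

No majority edge lies on all three cycles $(a_i,b_i,a_j,b_j)$. So every ranking reverses at least two edges, at an extra cost of at least $1/3$ each, and $\mathrm{OPT}\ge17/3$.

On the other hand, set $x_{b_ia_j}=1$ for $i\ne j$, give the value $1/2$ to the other pairs among the six candidates, and follow the votes elsewhere. The pairs with value 1 form a partial order, so this solution is feasible. Its cost is $11/2$. ■

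## Limits on the size of linear programs

In this section, we show that little room is left to shrink the program. We use McGarvey's theorem [15]: for every oriented graph with a nonempty edge set $E$, there is an election in which all edges have the same positive margin and all other pairs are tied. In this election, $\mathrm{cost}(x)$ is a constant plus a positive multiple of $\sum_{(u,v)\in E}x_{vu}$.

**Theorem 10** *A relaxation whose value is finite in every election has at least $\binom m2$ inequalities.*

**Proof:** Graphs with one edge show that every $x_{uv}$ is bounded on the feasible set. Consider the space of directions that preserve all equations. A direction that also preserves all slacks can be followed forever, so it preserves $x$. Hence, on this space, the rank of the map to $x$ is at most the number of inequalities. This rank is at least $\binom m2$, because for every pair there are two rankings that differ on that pair alone. ■

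One might hope for a subcubic program that matches the bound of [6] with no loss at all. This is impossible. The proof uses the covering method of Yannakakis [18].

**Theorem 11** *A relaxation whose value is at least that of Linear Program 3 in every election has at least $\lfloor m/3\rfloor^3$ inequalities.*

**Proof:** Applying the hypothesis to a single 3-cycle shows that $x_{ab}+x_{bc}+x_{ca}$ has minimum exactly 1 on the feasible set. Let $\sigma_j$ be the slack of the $j$th inequality. By duality, there are multipliers $\gamma_{abc,j}\ge0$ such that, on the feasible set,
$$x_{ab}+x_{bc}+x_{ca}-1=\sum_j\gamma_{abc,j}\,\sigma_j.\tag{17}$$

Take disjoint sets $A,B,C$ of $\lfloor m/3\rfloor$ candidates each. Color their members 0 or 1, independently and uniformly. Rank the color classes in the order
$$A_0\succ C_1\succ B_0\succ A_1\succ C_0\succ B_1,$$
complete this to a ranking, and extend the ranking to a feasible solution. For $(a,b,c)\in A\times B\times C$, a check of the eight colorings shows that the left side of (17) is 1 if the triple is monochromatic, and 0 otherwise.

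Let $H_j$ be the set of these triples with $\gamma_{abc,j}>0$. If $\sigma_j>0$, then all triples of $H_j$ are monochromatic. Conversely, every monochromatic triple lies in some $H_j$ with $\sigma_j>0$. Taking expectations,
$$\tfrac14\lfloor m/3\rfloor^3\le\sum_j|H_j|\,\Pr[\text{all triples of }H_j\text{ are monochromatic}].$$

It suffices to show that each summand is at most $1/4$. Consider a connected component of the hypergraph $H_j$, ignoring isolated vertices. If it has $n_1,n_2,n_3\ge1$ vertices in $A,B,C$, and $v=n_1+n_2+n_3$, then it has at most $n_1n_2n_3\le2^{v-3}$ triples. It is monochromatic with probability $2^{1-v}\le1/4$, independently of the other components. If there are $h$ components, the summand is therefore at most $h4^{-h}\le1/4$. ■

If cubic size is acceptable, the two programs can be combined. Write *opt* for the value of a program, and take the version of Linear Program 4 that has size $m^{2+o(1)}$. Adding it to Linear Program 3 increases the size of the latter by a factor of only $1+o(1)$. On every instance,
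$$\mathit{opt}(\text{LP 3})\le\mathit{opt}(\text{LP 3 and LP 4})\le\mathrm{OPT}\le\Big(1+O\big(\tfrac1{\log\log m}\big)\Big)\,\mathit{opt}(\text{LP 4}).$$
By Theorem 9, the first inequality is strict in some election for all large $m$.

## Conclusions

Conitzer, Davenport and Kalagnanam showed that a linear program of cubic size attains the best of their bounds for Kemeny rankings. Among relaxations that do not depend on the votes, we showed that cubic size is necessary to match this bound in every election. If any fixed relative loss $\varepsilon$ in the Kemeny distance is allowed, then size $O(m^2\log^2m)$ suffices, and the loss can be measured against the true optimum. This size is best possible up to the factor $\log^2m$.

The result is asymptotic. Our constants are far too large for practical use, and we report no experiments. Questions for future research include reducing the doubly exponential dependence on $1/\varepsilon$, choosing the samples deterministically, and deciding whether the logarithmic factors are needed.
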